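# Exact Rates and Lower Bounds for Diffusion Adaptive Filters with Random-Walk Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the diffusion least mean square (DLMS) algorithm on a fixed connected network with symmetric weights. The $M$-dimensional regressors, $M\ge2$, are linear combinations of $r$ independent standard Gaussian random walks. For $r<M$ and $p\ge1$, we prove that the $p$th moment of the transition matrix has exact order $k^{-\gamma_p}$, where $\gamma_p=\frac r4(\sqrt{d^2+4p}-d)$ and $d=M-r-1$. No filter that moves its network average within the span of the current regressors has a better exponent, whatever causal gains it uses. For $r\ge M$, the moments of the DLMS transition matrix decay as $\exp(-\Theta(k^{1/3}))$, so exponential stability fails for every network size. Nevertheless, under white disturbances independent of the regressors, the DLMS tracks a random-walk parameter with bounded mean square error (MSE) if and only if $r\ge M+2$. For a constant parameter in such noise, with $M\ge5$ and nonzero average initial error, the MSE has order $1/k$ if and only if $r\ge M/2$.

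## 1. INTRODUCTION

In a diffusion adaptive filter, each sensor averages the estimates of its neighbors and corrects the result with its own measurement. Such filters were first analyzed for independent regressors [2], [3]. Signals produced by dynamical systems are seldom independent or stationary, and much later work has aimed at removing these assumptions.

Chen, Liu and Guo [1], building on Guo [4], proved exponential stability of the DLMS and bounded its tracking error under a joint excitation condition on the normalized regressors. They require no independence, stationarity or boundedness. Xie and Guo [5], [6] developed the theory under a more general cooperative condition, and recent work treats compressed communication [7]. For a decreasing-gain algorithm, Gan and Liu [8] obtained consistency and upper bounds on the rate under a condition-number assumption.

The example in [1] generates its regressors by a stable linear state equation started at zero. What happens when the state matrix becomes the identity? The regressors are then random walks, the simplest signals whose non-stationarity does not die out. They are very informative, and least squares converges faster for them than for stationary regressors [9]. Their directions, however, turn more and more slowly. To our knowledge, no earlier result determines the rate of the DLMS for these signals, even for one sensor, or says how much cooperation and tuning can help.

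We answer both questions for standard Gaussian increments. The answers depend on the parameter dimension $M$ and on the number $r$ of independent random walks seen by the network.

(i) For $r<M$, we prove a polynomial lower bound for all gradient-type filters, including centralized ones and those with data-dependent gains. The DLMS attains it up to a constant in the noise-free case, for every connected symmetric network and all step sizes in $(0,1)$.

(ii) For $r\ge M\ge2$, the moments of the DLMS transition matrix decay at a stretched exponential rate with exponent exactly $1/3$. Thus the stability theorem of [1] extends to these signals for no network.

(iii) Under independent white disturbances, the bounded tracking error of [1] does extend, precisely when $r\ge M+2$.

The proofs borrow the determinant martingales of Wishart processes [10], [11] and Gaussian hypercontractivity [12]. That slowly turning projections dissipate little is familiar from the Zeno effect [13]. The new steps are a reflection argument that compares every gradient-type filter with a product of projections, and a reduction of the DLMS to a scalar Wishart functional.

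Section 2 states the results, and Sections 3 and 4 prove them. Section 5 gives an example and Section 6 concludes.

We write $(\cdot)'$ for the transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The vector $\mathbf 1\in\mathbb R^N$ has all entries one, $J=\mathbf 1\mathbf 1'/N$, and $e_j$ is the $j$th coordinate vector. Positive constants $c,C$ may change from line to line and depend on the model and on $p$, but not on time. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for all $k\ge1$.

## 2. DLMS & MAIN RESULTS

Sensor $i\in\{1,\dots,N\}$ observes
$$y_k^i=(\varphi_k^i)'\theta_k+v_k^i,\qquad k\ge1,$$
where $\theta_k\in\mathbb R^M$ and $\theta_{k+1}=\theta_k+\omega_{k+1}$. The DLMS of [1] is
$$\vartheta_k^i=\sum_ja_{ij}\hat\theta_k^j,\qquad \hat\theta_{k+1}^i=\vartheta_k^i+\mu_i\frac{\varphi_k^i}{1+\|\varphi_k^i\|^2}\big(y_k^i-(\varphi_k^i)'\vartheta_k^i\big).$$
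The vectors $\theta_1$ and $\hat\theta_1^i$ are deterministic.

**Condition 2.1.** The matrix $A=(a_{ij})$ is symmetric and stochastic, has a positive diagonal, and has a connected graph. All $\mu_i$ lie in $(0,1)$.

**Condition 2.2.** We have $M\ge2$ and $\varphi_k^i=B_k'\ell_i$. Here $B_t$, $t\ge0$, is an $r\times M$ matrix of independent standard Brownian motions started at zero, and $\ell_1,\dots,\ell_N$ are fixed nonzero vectors spanning $\mathbb R^r$.

*Remark 2.1.* Independent random walks at the sensors correspond to $r=N$ and $\ell_i=e_i$. Let $\mathcal F_t$ be the filtration of $B$. Every sensor satisfies $E[\varphi_k^i(\varphi_k^i)'\mid\mathcal F_{k-1}]\ge\|\ell_i\|^2I_M$, so it would meet the excitation condition of [1] on its own if that condition had no normalization.

For an $r\times M$ matrix $b$, define
$$\mathcal A=A\otimes I_M,\qquad F(b)=\operatorname{diag}_i\Big\{\frac{\mu_i\,b'\ell_i\ell_i'b}{1+\|b'\ell_i\|^2}\Big\},\qquad T(b)=(I-F(b))\mathcal A .$$
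Put $F_k=F(B_k)$, $T_k=T(B_k)$ and $\Phi(k,j)=T_k\cdots T_{j+1}$, with $\Phi(k,k)=I$. Let $\widetilde\Theta_k$ stack the errors $\hat\theta_k^i-\theta_k$, let $V_k$ stack the $v_k^i$, and let $G_k=\operatorname{diag}_i\{\mu_i\varphi_k^i/(1+\|\varphi_k^i\|^2)\}$. Then
$$\widetilde\Theta_{k+1}=T_k\widetilde\Theta_k+G_kV_k-\mathbf 1\otimes\omega_{k+1}.\tag{1}$$
For $r<M$, set
$$d=M-r-1,\qquad \gamma_p=\frac r4\Big(\sqrt{d^2+4p}-d\Big).$$

**Definition 2.1.** Let $\{\mathcal G_k\}$ be any filtration to which $\{B_k\}$ is adapted and such that $B_{k+1}-B_k$ is independent of $\mathcal G_k$. A filter is of *gradient type* if its average $\bar\theta_k=N^{-1}\sum_i\hat\theta_k^i$ is deterministic at $k=1$, $\bar\theta_{k+1}$ is $\mathcal G_k$-measurable, and
$$\bar\theta_{k+1}-\bar\theta_k\in\operatorname{span}\{\varphi_k^1,\dots,\varphi_k^N\}.$$

**Theorem 2.1.** Assume Condition 2.2 with $r<M$, and let $\theta_k\equiv\theta$ and $p\ge1$. There is $c=c(M,r,p)>0$ such that every gradient-type filter satisfies
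$$E\|\bar\theta_{k+1}-\theta\|^p\ge c\,k^{-\gamma_p}\|\bar\theta_1-\theta\|^p,\qquad k\ge1.$$

*Remark 2.2.* The class contains diffusion and consensus LMS with doubly stochastic weights, the algorithm of [8], and centralized LMS. Weights and scalar gains may depend on all data received so far, and even on $\theta$. The class excludes least squares, momentum methods and other filters that move along past regressors. Some restriction is necessary, since $M$ noise-free samples determine $\theta$.

**Theorem 2.2.** Assume Conditions 2.1 and 2.2, and let $p\ge1$.

(i) If $r<M$, then $E\|\Phi(k,0)\|^p\asymp k^{-\gamma_p}$.

(ii) If $r\ge M$, then $e^{-Ck^{1/3}}\le E\|\Phi(k,0)\|^p\le Ce^{-ck^{1/3}}$ for all $k\ge1$.

*Remark 2.3.* In (i), the graph, the weights and the step sizes affect only the constants. The ratio $\gamma_p/r$ increases strictly with $r$. Thus $r$ independent cooperating sensors, $1<r<M$, achieve more than $r$ times the exponent of one.

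**Condition 2.3.** The sequences $\{V_k\}$ and $\{\omega_k\}$ are i.i.d. with zero means and covariances $\sigma_v^2I_N$ and $\sigma_\omega^2I_M$. These two sequences and $B$ are mutually independent.

**Theorem 2.3.** Assume Conditions 2.1–2.3 with $\sigma_\omega>0$. If $r\ge M+2$, then $\sup_kE\|\widetilde\Theta_k\|^2<\infty$. If $r\le M+1$, then $E\|\widetilde\Theta_k\|^2\to\infty$.

**Theorem 2.4.** Assume Conditions 2.1–2.3 with $\sigma_\omega=0$, $\sigma_v>0$, $M\ge5$ and $\bar\theta_1\ne\theta_1$. Then
$$E\|\widetilde\Theta_{k+1}\|^2\asymp\begin{cases}k^{-\gamma_2},&2r<M,\\ k^{-1},&2r\ge M,\end{cases}$$
and $\gamma_2<1$ in the first case.

## 3. PROOFS OF THEOREMS 2.1 AND 2.2(i)

Let $\Pi(b)$ be the orthogonal projection onto $\ker b$, and let $P(b)=J\otimes\Pi(b)$. Write $\Pi_k=\Pi(B_k)$ and $P_k=P(B_k)$. For $b\ne0$, let $s(b)$ be the smallest nonzero singular value, and put $\delta(b)=s(b)^2/(1+\|b\|^2)$.

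The first lemma is a version of [1, Lemma 3.5] that allows an unexcited subspace.

**Lemma 3.1.** There is $\kappa\in(0,1)$ such that, for every $b\ne0$, the matrices $T=T(b)$ and $P=P(b)$ satisfy
$$\|T\|\le1,\qquad TP=PT=P,\qquad \|T(I-P)\|\le1-\kappa\delta(b).$$

**Proof.** We have $0\le F\le I$, $FP=PF=0$ and $\mathcal AP=P\mathcal A=P$, which give the first two claims. Since $(I-F)^2\le I-F$,
$$\|x\|^2-\|Tx\|^2\ge\|x\|^2-\|\mathcal Ax\|^2+\|F^{1/2}\mathcal Ax\|^2.\tag{2}$$
Suppose $Px=0$, and write $x=u+w$ with $u=(J\otimes I)x=\mathbf 1\otimes z$. Then $z\perp\ker b$. As the $\ell_i$ span $\mathbb R^r$,
$$c\,\delta(b)\|u\|^2\le\|F^{1/2}u\|^2\le2\|F^{1/2}\mathcal Ax\|^2+2\|w\|^2.$$
Also $\|x\|^2-\|\mathcal Ax\|^2\ge(1-\|A-J\|^2)\|w\|^2$, where $\|A-J\|<1$. Since $\delta(b)\le1$, the right side of (2) is at least $c\,\delta(b)\|x\|^2$. □

In the rest of this section $r<M$. We first show that projecting the error onto $\ker B_k$ is optimal at every horizon.

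**Lemma 3.2.** Let $x_k$ be $\mathcal G_k$-adapted, with $x_0$ deterministic and $\Pi_kx_k=\Pi_kx_{k-1}$. For $p\ge1$,
$$E\|x_k\|^p\ge\|x_0\|^p\,E\|\Pi_k\cdots\Pi_1e_1\|^p.$$

**Proof.** Put $Q_0(b,x)=\|x\|^p$ and
$$Q_m(b,x)=E\|\Pi(b+B_m)\cdots\Pi(b+B_1)x\|^p.$$
This function is even and convex in $x$. Rotation invariance of $B$ gives $Q_m(bO,O'x)=Q_m(b,x)$ for orthogonal $O$. Take the reflection $O=I-2\Pi(b)$. Then $bO=b$ and $\Pi(b)x=(x-Ox)/2$, so convexity yields
$$Q_m(b,\Pi(b)x)\le Q_m(b,x).$$
Consequently
$$EQ_m(B_j,x_j)\ge EQ_m(B_j,\Pi_jx_{j-1})=EQ_{m+1}(B_{j-1},x_{j-1}),$$
where the equality follows by conditioning on $\mathcal G_{j-1}$. Iteration gives $E\|x_k\|^p\ge Q_k(0,x_0)=\|x_0\|^pQ_k(0,e_1)$. □

Since $M\ge r+1$, the Wishart process $W_t=B_tB_t'$ is almost surely positive definite for all $t>0$ [10]. Define
$$H(n,t)=\int_n^t\operatorname{tr}W_u^{-1}\,du.$$
The following martingales are known [11]. We include the computation.

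**Lemma 3.3.** For real $\alpha$, the process
$$(\det W_t)^{\alpha/2}e^{-\alpha(\alpha+d)H(n,t)/2},\qquad t\ge n>0,$$
is a local martingale, and it is a martingale if $\alpha>0$. For every bounded stopping time $\nu\ge n$,
$$E\big[\det(W_\nu/n)^{-1/2}e^{-H(n,\nu)/2}\big]\le C.\tag{3}$$

**Proof.** For $f(b)=\log\det(bb')$ and $W=bb'$, differentiation gives
$$\nabla f=2W^{-1}b,\qquad \|\nabla f\|_F^2=4\operatorname{tr}W^{-1},\qquad \Delta f=2d\operatorname{tr}W^{-1}.$$
Hence $\Delta e^{\alpha f/2}=\alpha(\alpha+d)(\operatorname{tr}W^{-1})e^{\alpha f/2}$, and Itô's formula applies. For $\alpha>0$, the process is dominated on bounded intervals by the integrable variable $\sup_t\|B_t\|^{r\alpha}$.

For (3), take $\alpha=-1$, so that $\alpha(\alpha+d)=1-d\le1$. The supermartingale inequality bounds the left side by $E(\det W_1)^{-1/2}$. This is finite because $\det W_1$ is a product of independent chi-square variables with $M,\dots,M-r+1\ge2$ degrees of freedom. □

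The next lemma is the main step. It shows that on $[n,4n]$ the network acts, up to a small error, as a partial isometry times a scalar that involves neither $A$ nor the $\mu_i$.

**Lemma 3.4.** There is $\varepsilon_0>0$ such that, for all integers $n\ge1$,
$$E\big\|\Phi(4n,n)'\Phi(4n,n)-e^{-H(n,4n)}P_n\big\|\le Cn^{-\varepsilon_0}.$$
The same holds when every $T_k$ and $P_k$ is replaced by $\Pi_k$.

**Proof.** The only properties of $T_k$ used below are those in Lemma 3.1, so the argument covers both statements, with $N=1$ in the second. Fix a deterministic unit vector $x$ and put
$$x_k=\Phi(k,n)x,\qquad u_k=P_kx_k,\qquad w_k=x_k-u_k,$$
$$D_k=\|x_k\|^2-e^{-H(n,k)}\|P_nx\|^2.$$
By polarization, it suffices to prove $E|D_{4n}|\le Cn^{-\varepsilon_0}$ for large $n$.

*Step 1: one-step relations.* Let $\Xi_k=B_k-B_{k-1}$. We have $I-\Pi_{k-1}=B_{k-1}'W_{k-1}^{-1}B_{k-1}$ and $\Pi_kB_{k-1}'=-\Pi_k\Xi_k'$. Since the two projections have equal rank,
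$$\|P_k-P_{k-1}\|=\|\Pi_k(I-\Pi_{k-1})\|\le\|\Xi_k\|/s(B_{k-1}).\tag{4}$$
Lemma 3.1 gives $u_k=P_k(u_{k-1}+w_{k-1})$ and
$$\|w_k\|\le(1-\kappa\delta(B_k))\|w_{k-1}\|+\|P_k-P_{k-1}\|.\tag{5}$$
Because $P_{k-1}w_{k-1}=0$, we also have
$$\|P_kw_{k-1}\|\le\|P_k-P_{k-1}\|\,\|w_{k-1}\|.\tag{6}$$

Write $u_{k-1}=\|u_{k-1}\|N^{-1/2}\mathbf 1\otimes z$, where $z$ is an $\mathcal F_{k-1}$-measurable unit vector in $\ker B_{k-1}$. Given $\mathcal F_{k-1}$, the vector $\zeta=B_kz=\Xi_kz$ is standard Gaussian, and $\|\Pi_kz\|^2=1-\zeta'W_k^{-1}\zeta$. With $\tau_k=\operatorname{tr}W_{k-1}^{-1}$, we obtain
$$\|u_k\|^2=(1-\tau_k)\|u_{k-1}\|^2+m_k+R_k,\tag{7}$$
where
$$m_k=2u_{k-1}'P_kw_{k-1}+\|u_{k-1}\|^2(\tau_k-\zeta'W_{k-1}^{-1}\zeta),$$
$$R_k=\|P_kw_{k-1}\|^2+\|u_{k-1}\|^2\zeta'(W_{k-1}^{-1}-W_k^{-1})\zeta.$$

Both terms of $m_k$ have conditional mean zero. This is immediate for the second. For the first, let $O=I-2\Pi_{k-1}$. Replacing $\Xi_k$ by $\Xi_kO$ preserves its conditional law and replaces $\Pi_k$ by $O\Pi_kO$. Now $Oz=-z$, while $O$ fixes the average of the blocks of $w_{k-1}$. The first term therefore changes sign.

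*Step 2: localization.* Let $L=n^\varepsilon$, with $\varepsilon>0$ small and $n$ large. Call an integer $k\ge n$ *regular* if
$$\|B_k\|\le L\sqrt n,\qquad \sup_{k-1\le t\le k}\|B_t-B_{k-1}\|\le L,\qquad \det(W_k/n)\ge L^{-2}.$$
Let $\nu$ be the minimum of $4n$ and the first irregular index. Let $\Omega_n$ be the event that the first two inequalities hold for all $n\le k\le4n$. Gaussian tails give $\Pr(\Omega_n^c)\le Cne^{-cL^2}$.

In this proof, $a\lesssim b$ means $a\le CL^Cb$, with $C$ independent of $n$ and $\varepsilon$. At a regular index,
$$s(B_k)\ge\sqrt n\,L^{-r},\qquad \kappa\delta(B_k)\ge\eta:=\tfrac12\kappa L^{-2r-2}.$$
By (4) and (5),
$$\|w_k\|\le(1-\eta)^{k-n}+\eta^{-1}L^{r+1}n^{-1/2},\qquad n\le k<\nu.\tag{8}$$
Hence $\sum_{n\le k<\nu}\|w_k\|^2\lesssim1$. On the $\mathcal F_{k-1}$-measurable event $\{n<k\le\nu\}$, (4) and (6) give
$$E[m_k^2\mid\mathcal F_{k-1}]\lesssim n^{-1}\|w_{k-1}\|^2+n^{-2}.$$
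By Doob's inequality,
$$E\max_{n\le l\le\nu}\Big|\sum_{n<k\le l}m_k\Big|\lesssim n^{-1/2}.\tag{9}$$

On $\Omega_n$, let $n<k\le\nu$ and $t\in[k-1,k]$. Then $s(B_t)\ge\sqrt nL^{-r}/2$ and $\|W_t-W_{k-1}\|\lesssim\sqrt n$, so $\|W_t^{-1}-W_{k-1}^{-1}\|\lesssim n^{-3/2}$. Also $\tau_k\lesssim n^{-1}$, and in particular $\tau_k\le1$. It follows that, on $\Omega_n$,
$$\sum_{n<k\le\nu}|R_k|+\Big|\prod_{n<k\le\nu}(1-\tau_k)-e^{-H(n,\nu)}\Big|\lesssim n^{-1/2}.$$

In the solution of (7), $m_k$ has the weight $\prod_{k<l\le\nu}(1-\tau_l)$. These weights lie in $[0,1]$ and are monotone in $k$. Summation by parts bounds the weighted sum, path by path, by twice the maximum in (9). Thus
$$E\Big[1_{\Omega_n}\Big|\|u_\nu\|^2-e^{-H(n,\nu)}\|P_nx\|^2\Big|\Big]\lesssim n^{-1/2}.\tag{10}$$

*Step 3: removal of the stopping time.* Put $S=e^{-H(n,\nu)}1_{\Omega_n\cap\{\nu<4n\}}$. On the indicated event, $\det(W_\nu/n)<L^{-2}$. Hence (3) gives $ES\le C/L$.

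Work on $\Omega_n$. If $\nu>n+\sqrt n$, then (4), (5) and (8) give $\|w_\nu\|\lesssim n^{-1/2}$. If $\nu\le n+\sqrt n$, then $H(n,\nu)\lesssim n^{-1/2}$, so $H(n,\nu)\le1$ and $\|w_\nu\|^2\le1\le3S$.

Finally, $D_k$ is the difference of two nonnegative nonincreasing sequences, so $|D_{4n}|\le|D_\nu|+S$ on $\Omega_n$. Together with (10), these bounds yield
$$E|D_{4n}|\le CL^Cn^{-1/2}+C/L+Cne^{-cL^2}.$$
A sufficiently small $\varepsilon$ completes the proof. □

Define two $[0,1]$-valued functions of the path of $B$ on $[n,4n]$:
$$\xi_n^+=\|\Phi(4n,n)\|^p,\qquad \xi_n^-=\min_{z\in\ker B_n,\ \|z\|=1}\|\Pi_{4n}\cdots\Pi_{n+1}z\|^p.$$
Since $t\mapsto t^{p/2}$ is Hölder continuous on $[0,1]$, Lemma 3.4 gives $\varepsilon_1>0$ with
$$\|\xi_n^\pm-e^{-pH(n,4n)/2}\|_{L_4}\le Cn^{-\varepsilon_1}.\tag{11}$$

It remains to multiply these dependent factors over successive intervals. Let $\mathcal H$ be the $L_2$ space of the standard Gaussian measure on $\mathbb R^{r\times M}$, and put $Z_n=B_n/\sqrt n$. For a bounded function $\xi$ of the path on $[n,4n]$, define an operator on $\mathcal H$ by
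$$K[\xi]f(b)=E[\xi f(Z_{4n})\mid Z_n=b].$$
The standard Gaussian matrices $Z_n$ and $Z_{4n}$ have correlation $1/2$. Nelson's theorem [12] therefore states that
$$\|E[f(Z_{4n})\mid Z_n]\|_{L_{q_2}}\le\|f(Z_{4n})\|_{L_{q_1}}\quad\text{if }1<q_1\le q_2\le1+4(q_1-1).\tag{12}$$

**Lemma 3.5.** (a) $\|K[\xi]\|\le\|\xi\|_{L_4}$. This part also holds for $r\ge M$.

(b) The operator $K=K[e^{-pH(n,4n)/2}]$ does not depend on $n$, is self-adjoint, and has norm $\lambda=4^{-\gamma_p}$. There is $h\in\mathcal H$, positive almost everywhere, with $Kh=\lambda h$.

**Proof.** (a) By Hölder's inequality and (12) with $(q_1,q_2)=(3/2,3)$,
$$E|g(Z_n)f(Z_{4n})|^{4/3}\le(\|g\|_{\mathcal H}\|f\|_{\mathcal H})^{4/3}.$$
A second use of Hölder's inequality gives $|\langle g,K[\xi]f\rangle|\le\|\xi\|_{L_4}\|g\|_{\mathcal H}\|f\|_{\mathcal H}$.

(b) Brownian scaling allows us to take $n=1$. The Ornstein–Uhlenbeck process $U_t=e^{-t/2}B_{e^t}$ is stationary and reversible, and $H(1,4)=\int_0^{\log4}\operatorname{tr}(U_tU_t')^{-1}dt$. So $K$ is self-adjoint.

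Let $\alpha>0$ solve $\alpha(\alpha+d)=p$, and put $h(b)=\det(bb')^{\alpha/2}$. Lemma 3.3 gives $Kh=2^{-r\alpha}h=\lambda h$. By the Cauchy–Schwarz inequality, with $\xi=e^{-pH(1,4)/2}$,
$$\langle g,Kf\rangle^2\le E\Big[\xi g(Z_1)^2\frac{h(Z_4)}{h(Z_1)}\Big]E\Big[\xi f(Z_4)^2\frac{h(Z_1)}{h(Z_4)}\Big]=\lambda^2\|g\|_{\mathcal H}^2\|f\|_{\mathcal H}^2.\qquad\square$$

Put $K_j^\pm=K[\xi_{4^j}^\pm]$. By (11) and Lemma 3.5, $\sum_j\|K_j^\pm-K\|<\infty$. In particular,
$$\|K_i^+\cdots K_{l-1}^+\|\le C\lambda^{l-i},\qquad 0\le i\le l.\tag{13}$$

**Proof of Theorem 2.1.** The span of the current regressors is $(\ker B_k)^\perp$, so Lemma 3.2 applies to $x_k=\bar\theta_{k+1}-\theta$. We must bound $E\|\Pi_k\cdots\Pi_1e_1\|^p$ from below. By monotonicity, it suffices to consider $k=4^l$ with $l$ large.

Let $h_0=\langle h,1\rangle>0$. Fix $i$ so large that
$$\prod_{j\ge i}\big(1+\lambda^{-1}\|K_j^--K\|\big)-1\le\frac{h_0}{2\|h\|_{\mathcal H}}.$$
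For $l\ge i$, put $f_l=\lambda^{i-l}K_i^-\cdots K_{l-1}^-1$. Expanding the product shows that $f_l$ is within $h_0/(2\|h\|_{\mathcal H})\le1/2$ of $(K/\lambda)^{l-i}1$. Hence
$$f_l\ge0,\qquad \|f_l\|_{\mathcal H}\le2,\qquad \langle h,f_l\rangle\ge h_0/2.$$

Let $q(b)=E[\|\Pi_{4^i}\cdots\Pi_1e_1\|^p\mid Z_{4^i}=b]$. Given $\mathcal F_{j-1}$, the matrix $B_j$ has a density, so its row space almost surely misses any specified nonzero vector. Thus $q>0$ almost everywhere. Choose $t>0$ with $\|h1_{\{q<th\}}\|_{\mathcal H}\le h_0/8$. Then
$$\langle q,f_l\rangle\ge t\langle h1_{\{q\ge th\}},f_l\rangle\ge th_0/4.$$
The definition of $\xi_n^-$ and the Markov property now give
$$E\|\Pi_{4^l}\cdots\Pi_1e_1\|^p\ge\lambda^{l-i}\langle q,f_l\rangle\ge c\,4^{-l\gamma_p}.\qquad\square$$

**Proof of Theorem 2.2(i).** For $4^l\le k<4^{l+1}$, submultiplicativity, the Markov property and (13) give
$$E\|\Phi(k,0)\|^p\le E\prod_{j=0}^{l-1}\xi_{4^j}^+=\langle1,K_0^+\cdots K_{l-1}^+1\rangle\le Ck^{-\gamma_p}.$$
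For the lower bound, apply Theorem 2.1 to the noise-free DLMS with $\widetilde\Theta_1=\mathbf 1\otimes e_1$. □

## 4. PROOFS OF THEOREMS 2.2(ii), 2.3 AND 2.4

When $r\ge M$, we have $P_k=0$ almost surely, and Lemma 3.1 gives
$$\|T_k\|\le e^{-\kappa\delta(B_k)}.\tag{14}$$

**Lemma 4.1.** Let $r\ge M$. For every deterministic $b$ and all $t,x>0$,
$$\Pr\{s(b+B_t)\le x\sqrt t\}\le Cx^{r-M+1},\tag{15}$$
with $C=C(M,r)$. Moreover, for $j\ge0$ and $n\ge1$,
$$E\|\Phi(j+n,j)\|^2\le Ee^{-2\kappa n\delta(B_1)}.\tag{16}$$

**Proof.** We use the standard distance argument (see [14]). The smallest singular value is at least $M^{-1/2}$ times the least distance from a column to the span of the others. Given the other columns, each such distance is the norm of an $(r-M+1)$-dimensional Gaussian vector with covariance $tI$. Bounding its density and taking a union bound proves (15).

By (14) and convexity, $\|\Phi(j+n,j)\|^2\le n^{-1}\sum_{l=j+1}^{j+n}e^{-2\kappa n\delta(B_l)}$. Since $\delta(B_l)\ge\delta(Z_l)$, (16) follows. □

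If $b'\ell_i\ne0$ for all $i$, let $F_\infty(b)=\lim_{t\to\infty}F(tb)$ and $T_\infty(b)=(I-F_\infty(b))\mathcal A$. Then
$$T(t\tilde b)\to T_\infty(b)\qquad\text{as }t\to\infty\text{ and }\tilde b\to b.\tag{17}$$

**Proof of Theorem 2.2(ii).** *Upper bound.* Let $L=\lceil k^{2/3}\rceil$, and take $\lfloor k/(2L)\rfloor$ consecutive blocks of length $2L$. Condition on the path before a block. By (15), each index $j$ in its second half satisfies $s(B_j)^2\ge cL$ with probability at least $3/4$. By Markov's inequality, at least $L/2$ of them do so with probability at least $1/2$.

The conditional expectation of $\exp\{-p\kappa\sum_{\rm block}s(B_j)^2/(1+L^2)\}$ is therefore at most a constant less than one. By (14),
$$E\|\Phi(k,0)\|^p\le\Pr\{\max_{j\le k}\|B_j\|>L\}+Ce^{-ck/L}\le Ce^{-cL^2/k}+Ce^{-ck/L}\le Ce^{-ck^{1/3}}.$$

*Lower bound.* Choose $b_*$ with $\ker b_*=\mathbb Re_M$ and $b_*'\ell_i\ne0$ for all $i$. Since $M\ge2$, a generic matrix with zero last column will do. Let $t_j=j+j_0$, where $j_0$ is a large constant, and consider
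$$\mathcal E_k=\{\|B_j-t_j^{2/3}b_*\|\le t_j^{1/3},\ 1\le j\le k\}.$$

We first show that $\Pr(\mathcal E_k)\ge e^{-Ck^{1/3}}$. A scalar Brownian motion stays within $x$ of its starting point for time $t$ with probability at least $ce^{-Ct/x^2}$. Apply this to each entry of $B$, with $x=c_0$ on $[0,1]$ and $x=c_02^{l/3}$ on $[2^l,2^{l+1}]$ for $1\le2^l\le k$. For small $c_0$, we obtain
$$\Pr\{\|B_j\|\le t_j^{1/3},\ 1\le j\le k\}\ge e^{-Ck^{1/3}}.$$
This is a symmetric set in the space of increments. Shifting a symmetric set by $f$ multiplies its standard Gaussian measure by at least $e^{-\|f\|^2/2}$, by the density formula and Jensen's inequality. The shift to $\mathcal E_k$ has $\|f\|^2\le Ct_1^{4/3}+C\sum_{j\le k}t_j^{-2/3}\le Ck^{1/3}$, which proves the claim.

Let $u=N^{-1/2}\mathbf 1\otimes e_M$. On $\mathcal E_k$, we have $\varphi_j^i=t_j^{2/3}(b_*'\ell_i+O(t_j^{-1/3}))$. So there are $C_1$ and $\rho<1$, independent of large $j_0$, such that for $j\le k$,
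$$\|F_ju\|\le C_1t_j^{-1/3},\qquad u'F_ju\le C_1t_j^{-2/3},\qquad \|T_j(I-uu')\|\le\rho.$$
The last inequality follows from (17) and Lemma 3.1 applied to $tb_*$, since $P(tb_*)=uu'$ and $\delta(tb_*)$ has a positive limit.

Write $\Phi(j,0)u=\beta_ju+w_j$ with $w_j\perp u$. Then
$$\beta_j=(1-u'F_ju)\beta_{j-1}-(F_ju)'\mathcal Aw_{j-1},\qquad \|w_j\|\le\rho\|w_{j-1}\|+C_1t_j^{-1/3}|\beta_{j-1}|.$$
Put $C_2=2C_1/(1-\rho)$. We prove by induction that $\beta_j>0$ and $\|w_j\|\le C_2t_{j+1}^{-1/3}\beta_j$. This holds at $j=0$. If it holds at $j-1$, then
$$\beta_j\ge\big(1-C_1(1+C_2)t_j^{-2/3}\big)\beta_{j-1},\qquad \|w_j\|\le\tfrac{1+\rho}2C_2t_j^{-1/3}\beta_{j-1},$$
which closes the induction when $j_0$ is large. Hence $\|\Phi(k,0)\|\ge\beta_k\ge e^{-Ck^{1/3}}$ on $\mathcal E_k$, and the lower bound follows. □

Under Condition 2.3, equation (1) gives
$$E\|\widetilde\Theta_{k+1}\|^2=E\|\Phi(k,0)\widetilde\Theta_1\|^2+\sigma_v^2\sum_{j=1}^kE\|\Phi(k,j)G_j\|_F^2+\sigma_\omega^2\sum_{j=1}^kE\|\Phi(k,j)(\mathbf 1\otimes I_M)\|_F^2.\tag{18}$$
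Let $g_j=\max_i(1+\|\varphi_j^i\|^2)^{-1}\le1$. Then $G_jG_j'\le g_jF_j\le g_j(I-T_jT_j')$. Telescoping, as in [8, Lemma 3.2], yields
$$\sum_{m<j\le k}\|\Phi(k,j)G_j\|_F^2\le MN\max_{m<j\le k}g_j.\tag{19}$$

**Proof of Theorem 2.3.** By (19), the first two terms of (18) are bounded.

Let $r\ge M+2$. By (15), $1/s(B_1)$ has all moments of order less than 3. Hölder's inequality then gives $E\delta(B_1)^{-5/4}<\infty$. So (16) is at most $Cn^{-5/4}$, and the last term of (18) is bounded.

Let $r\le M+1$. For fixed $n$, as $k\to\infty$, the tuple $k^{-1/2}(B_{k-n+1},\dots,B_k)$ converges in law to $(B_1,\dots,B_1)$. By (17), $\Phi(k,k-n)$ converges in law to $T_\infty^n$, where $T_\infty$ and $F_\infty$ are evaluated at $B_1$. These matrices are bounded, so
$$\liminf_{k\to\infty}E\|\widetilde\Theta_k\|^2\ge\sigma_\omega^2E\sum_{n\ge0}\|T_\infty^n(\mathbf 1\otimes I_M)\|_F^2.\tag{20}$$

Let $\Lambda$ be the minimum of $u'F_\infty u$ over unit vectors of the form $u=\mathbf 1\otimes z$. Take a minimizer $u$ and put $x_n=T_\infty^nu$. Inequality (2) also holds for $T_\infty$, and gives $\sum_n\|F_\infty^{1/2}\mathcal Ax_n\|^2\le1$. Therefore
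$$u'x_n=1-\sum_{j<n}u'F_\infty\mathcal Ax_j\ge1-\sqrt{n\Lambda}.$$
The sum in (20) is thus at least $1/(16\Lambda)$.

If $r<M$, then $\Lambda=0$ and we are done. Otherwise, let $b$ consist of the first $M-1$ columns of $B_1$, and let $\chi$ be the distance from the last column to their span. Some unit vector $z$ has $\|B_1z\|\le\chi$, and $\|B_1'\ell_i\|\ge\|b'\ell_i\|>0$ almost surely. Hence $\Lambda\le C(b)\chi^2$ with $C(b)$ finite. Given $b$, the variable $\chi^2$ is chi-square with $r-M+1\le2$ degrees of freedom. Its reciprocal has infinite mean, so $E\Lambda^{-1}=\infty$. □

**Proof of Theorem 2.4.** Take $p=2$. For $r<M$, the number $\gamma_2-1$ has the sign of $r(2r-M+1)-2$. As $M\ge5$, it is negative if $2r<M$ and positive if $2r\ge M$. For $r\ge M$, (16) and Lemma 3.5(a) give $\|K_j^+\|\to0$, so (13) holds with $\lambda=1/8$. Thus (13) holds in all cases, with $\lambda>1/4$ if $2r<M$ and $\lambda<1/4$ otherwise.

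The term $j=k$ of the noise sum in (18) is at least $c/k$. This and Theorem 2.1 give the lower bounds. By Theorem 2.2, the first term of (18) satisfies the required upper bound. It remains to bound the noise sum.

Brownian motion in $\mathbb R^M$ started at $y$ hits the centered ball of radius $x$ with probability $\min\{1,(x/\|y\|)^{M-2}\}$. Consequently
$$\Pr\{\inf_{j\ge n}\|\varphi_j^i\|\le x\sqrt n\}\le Cx^{M-2}.$$
Since $M-2>8/3$, the variable $\hat g_m=\max\{g_j:4^m\le j<4^{m+1}\}$ satisfies $\|\hat g_m\|_{L_{4/3}}\le C4^{-m}$.

Let $4^l\le k<4^{l+1}$ and $0\le m\le l$. By (19), the indices $j\le k$ in $[4^m,4^{m+1})$ contribute at most
$$C\,E\Big[\hat g_m\prod_{i=m+2}^{l-1}\xi_{4^i}^+\Big]\le C4^{-m}\lambda^{l-m}.$$
This inequality is immediate if the product is empty. Otherwise, the expectation equals
$$E\big[\hat g_m\,E[f(Z_{4^{m+2}})\mid Z_{4^{m+1}}]\big],\qquad f=K_{m+2}^+\cdots K_{l-1}^+1,$$
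and we apply Hölder's inequality, (12) with $(q_1,q_2)=(2,4)$, and (13). The sum over $m$ is $O(\lambda^l)$ if $\lambda>1/4$, and $O(4^{-l})$ if $\lambda<1/4$. □

## 5. AN EXAMPLE

Take $M=3$, as in [1, Section 4], and give each sensor an independent standard Gaussian random walk, so that $r=N$. Under Conditions 2.1 and 2.3, Theorems 2.2 and 2.3 give the following.

| Sensors | Order of $E\Vert\Phi(k,0)\Vert^2$ | MSE when $\sigma_\omega>0$ |
|---|---|---|
| $N=1$ | $k^{-1/2}$ | tends to infinity |
| $N=2$ | $k^{-\sqrt2}$ | tends to infinity |
| $N=3,4$ | $\exp(-\Theta(k^{1/3}))$ | tends to infinity |
| $N\ge5$ | $\exp(-\Theta(k^{1/3}))$ | bounded |

With these signals, the three-sensor network of [1] forgets its initial error faster than any power of $k$, yet cannot track a random walk. Five sensors can. By Theorem 2.1, no causal choice of scalar gains or doubly stochastic weights improves the decay exponents in the first two rows.

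## 6. CONCLUDING REMARKS

For standard Gaussian random-walk regressors in dimension $M\ge2$, the two conclusions of [1] separate. Exponential stability always fails, while bounded tracking under independent white disturbances holds exactly when $r\ge M+2$. For $r<M$, the slow decay is shared by all gradient-type filters, and the DLMS already has the best exponent among them.

The reflection argument and the value of $\gamma_p$ rely on isotropic increments. We have not determined the exponent for a general increment covariance, or the noisy rate of Theorem 2.4 for $M\le4$.
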